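# Quadratic Likelihoods for Dynamical Systems: Ignoring the Sensitivities Costs $dLT$ Nats

Claude

*Autonomous unpublished manuscript*

## Abstract

If an ODE is linear in its parameters, freezing the points at which a solver evaluates the vector field makes the log-likelihood quadratic. This discards the sensitivities of the solution, an error that no step size removes. We determine its statistical price for densely and fully observed trajectories. We construct a normalized, exactly quadratic likelihood that needs no forward solve and no derivative. Its Kullback–Leibler divergence from the true likelihood is at most $dLT+o(1)$, where $d$ is the state dimension, $L$ bounds the state Jacobian, and $T$ is the horizon. The bound is uniform in the number of parameters and requires no identifiability. It is sharp: in the worst case, no log-concave likelihood improves on it by more than $O(d)$. As consequences, we obtain finite-sample confidence ellipsoids, and we show that sampling the true posterior takes $e^{\Theta(dLT)}$ forward solves in the worst case.

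## 1. Introduction

The likelihood of an ordinary differential equation (ODE) depends on the parameters through a nonlinear solution map. The resulting posteriors can have curved ridges and several modes, and each evaluation costs a forward solve.

Kersting et al. (2020) proposed a shortcut for vector fields that are linear in the parameter $\theta$. With its evaluation points held fixed, the mean of a Gaussian ODE filter is affine in $\theta$. Its slope $J$ yields a cheap gradient and Hessian, which worked well in their experiments. But $J$ omits the dependence of the evaluation points on $\theta$, and their bound on this error does not vanish with the step size. They left open whether the usual guarantees of optimization and MCMC survive.

There is reason for doubt. A fixed relative error in the Jacobian typically changes the log-likelihood by an amount that grows with the number of parameters. We show that this does not happen if the evaluation points are computed from *past data*. The neglected term then acts on the noise as a causal integral operator. Such an operator has zero trace and bounded Hilbert–Schmidt norm, so its total effect is bounded.

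**Contributions.** *Firstly*, we construct a quadratic likelihood $q$ and decompose its error exactly (Theorem 1). We bound this error by $dLT+o(1)$ (Theorem 2) and prove that the leading constant is optimal among all log-concave likelihoods (Theorem 4). *Secondly*, we derive confidence sets that require no forward solve (Corollary 6), and posterior samplers for arbitrary priors (Theorem 7). Their number of solves is exponential in $dLT$, which no algorithm can avoid (Theorem 8).

## 2. Problem Setting

Let $x_\theta:[0,T]\to\mathbb R^d$ solve
$$\dot x(t)=f(t,x(t),\theta),\qquad x(0)=x_0(\theta),\qquad \theta\in\mathbb R^n .$$
Here $f$ is continuous and is continuously differentiable in $x$. Solutions are assumed to exist on $[0,T]$ for all parameters considered.

**Assumption 1.** The map $x_0$ is affine, and $f(t,x,\theta)=f_0(t,x)+\sum_{k=1}^n\theta_kf_k(t,x)$.

This covers mass-action kinetics, dictionary models and truncated Gaussian process vector fields, with known or unknown initial value.

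With $h=T/M$ and $t_i=ih$, the data are
$$z_i=x_\theta(t_i)+\sigma\xi_i,\qquad i=0,\dots,M-1,$$
where the $\xi_i\sim\mathcal N(0,I_d)$ are independent and $\sigma$ is known. Stacking over time gives the true likelihood $p(z\mid\theta)=\mathcal N(z;\boldsymbol x_\theta,\sigma^2I)$ on $\mathbb R^{Md}$.

Given a prior $\pi$, we write $p(z)$ for the evidence and $p(\cdot\mid z)$ for the posterior, and likewise for other likelihoods. The expectation $\mathbb E_z$ is over $z\sim p(z)$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. An $M\times M$ matrix acts on stacked vectors through its Kronecker product with $I_d$, and is identified with that product.

## 3. Likelihoods by Filtering the Data

Our likelihood has the form used by Kersting et al. (2020),
$$q(z\mid\theta):=\mathcal N(z;\,m_\theta,\,P+\sigma^2I),\tag{1}$$
with a different mean and covariance.

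### 3.1 The Mean

Let $w=\lceil(\sigma/h)^{2/3}\rceil$, and let $\bar z_j$ be the average of $z_{j-w+1},\dots,z_j$. We predict the state at the midpoint $\bar t_j=t_j+h/2$ by
$$\hat x_j=\begin{cases}\tfrac32\bar z_j-\tfrac12\bar z_{j-w},& j\ge 2w-1,\\[2pt] (z_0+\dots+z_j)/(j+1),& j<2w-1.\end{cases}$$
Thus $\hat x=Sz$ for a lower triangular matrix $S$. The mean is
$$(m_\theta)_i=x_0(\theta)+h\sum_{j<i}f(\bar t_j,\hat x_j,\theta).$$
The points $\hat x_j$ do not depend on $\theta$. Hence, by Assumption 1,
$$m_\theta=m_0+J\theta$$
holds exactly. For known $x_0$ we have $J=KY$, where $K_{ij}=h\,\mathbb 1\{j<i\}$ and $Y$ has blocks $f_k(\bar t_j,\hat x_j)$.

### 3.2 The Covariance

Fix a rate $\gamma>0$ with $\kappa:=\gamma h\le1/2$, and set
$$P_{ij}=\frac{\sigma^2\kappa}{1-\kappa}\bigl(1+\kappa\min(i,j)\bigr).$$
This is the covariance of a random walk. It models the error that accumulates in $m_\theta$, including its correlation over time.

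### 3.3 Decomposition of the True Log-Likelihood

Let $A_\theta(t)=D_xf(t,x_\theta(t),\theta)$, and let $A$ be block diagonal with blocks $A_j=A_\theta(\bar t_j)$. Define
$$U=(I+\gamma K)^{-1},\qquad R=UK,\qquad G=U-RA=I-R(A+\gamma I).$$
The remainder terms are
$$\rho_j=f(\bar t_j,\hat x_j,\theta)-\frac{x_\theta(t_{j+1})-x_\theta(t_j)}h-\sigma A_j(S\xi)_j,\qquad v=RA(S-I)\xi+\frac{R\rho}{\sigma}.$$

**Theorem 1.** *Although $m_\theta$ depends on $z$, the function $q(\cdot\mid\theta)$ is a probability density. For $z=\boldsymbol x_\theta+\sigma\xi$,*
$$\Lambda:=\log\frac{p(z\mid\theta)}{q(z\mid\theta)}=-\frac{Md}2\log(1-\kappa)+\frac{1-\kappa}2\|G\xi-v\|^2-\frac12\|\xi\|^2.\tag{2}$$

*Proof.* See Supplement A.

The neglected sensitivities enter through the strictly lower triangular matrix $RA$, whose size does not involve $n$.

## 4. Bounds on the Approximation Error of $q$

Let $\Theta\subset\mathbb R^n$ be measurable, and let $L,H>0$.

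**Assumption 2.** For every $\theta\in\Theta$:

- $\|A_\theta(t)\|\le L$ on $[0,T]$;
- $x_\theta,\dot x_\theta,\ddot x_\theta$ and $A_\theta$ are $H$-Lipschitz on $[0,T]$;
- $x\mapsto D_xf(t,x,\theta)$ is $H$-Lipschitz for every $t$.

This holds for $C^2$ fields and compact $\Theta$, after cutting off $f$ away from the trajectories. If $x_0$ is fixed, $\Theta=[-1,1]^n$ and $\sum_k\|f_k\|_{C^2}\le1$, then $L$ and $H$ are independent of $n$.

**Assumption 3.** We have $\sigma\le1$, $Lh\le1/2$, and $\eta:=h^{1/6}+h^{3/2}/\sigma\le1$.

The condition $\sigma\le 1$ fixes the unit of the state. For fixed $\sigma$ and $T$, we have $\eta=O(M^{-1/6})$. Throughout, $D:=dLT$.

**Theorem 2.** *There are $c,C>0$, depending only on $(d,L,H)$, such that the following hold under Assumptions 1 to 3, for every $n$ and every $\theta\in\Theta$.*

*(a) If $\gamma=L$, then*
$$\mathrm{KL}\bigl(p(\cdot\mid\theta)\,\|\,q(\cdot\mid\theta)\bigr)\le dLT+C(1+T)\eta .$$

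*(b) Let $D\ge1$, $s\ge2$ and $(1+T)s^{3/2}\eta\le c$. If $\gamma=L\max\{1,(8s/D)^{1/3}\}$, then*
$$\mathbb P_\theta\bigl(\Lambda>D+3(D^2s)^{1/3}\bigr)\le4e^{-s}.$$

*Proof.* See Supplement B.

The chain rule for relative entropy, applied to the two joint laws of $(\theta,z)$, transfers (a) to Bayesian inference.

**Corollary 3.** *In the setting of Theorem 2(a), every prior on $\Theta$ satisfies*
$$\mathbb E_z\,\mathrm{KL}\bigl(p(\cdot\mid z)\,\|\,q(\cdot\mid z)\bigr)+\mathbb E_z\log\frac{p(z)}{q(z)}\le dLT+C(1+T)\eta,$$
*and both summands are nonnegative.*

Under a log-concave prior, an ODE posterior is therefore, on average, within about $dLT$ nats of a log-concave distribution. The next result shows that this is the correct order, including the constant.

**Theorem 4.** *There is an absolute constant $C_0$ with the following property. Let $d\ge1$, $LT\ge4$ and $\sigma\le1$, and let $h$ be sufficiently small. Then there is an ODE satisfying Assumptions 1 and 2 on a cube $\Theta\subset\mathbb R^{2d}$, with this $L$ and with $H=H(d,L)$, such that under the uniform prior*
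$$\mathbb E_z\,\mathrm{KL}\bigl(p(\cdot\mid z)\,\|\,\nu_z\bigr)\ge dLT-C_0d$$
*for every measurable family of log-concave densities $\nu_z$. Consequently, every $\tilde q(z\mid\theta)$ that is a density in $z$ and log-concave in $\theta$ satisfies*
$$\sup_{\theta\in\Theta}\mathrm{KL}\bigl(p(\cdot\mid\theta)\,\|\,\tilde q(\cdot\mid\theta)\bigr)\ge dLT-C_0d .$$

*Proof.* See Supplement C.

The densities $\nu_z$ may use exact sensitivities and unlimited computation. So in the worst case, Laplace and Gaussian variational approximations can gain at most $O(d)$ nats over (1). Intuitively, $e^{dLT}$ is the largest factor by which the flow can expand volume. It limits how much nonlinear structure can be lifted from below the noise level into the data.

The observation model cannot be weakened freely.

**Proposition 5.** *There are smooth ODEs with $n=2$ and a uniform prior on a rectangle for which $\inf_\nu\mathbb E_z\mathrm{KL}(p(\cdot\mid z)\|\nu_z)$, over log-concave families, is at least*

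*(a) $\frac12\log(M/\sigma^2)-O(1)$, when $d=2$, $T$ is fixed and one coordinate is unobserved;*

*(b) $\log(1/\sigma)-O(1)$, when $d=1$, the observation times are fixed and $\sigma\to0$.*

*Proof.* See Supplement C.

## 5. Gradient, Hessian and Confidence Sets

Put $\Sigma=P+\sigma^2I$. The gradient and Hessian of $-\log q(z\mid\theta)$ are
$$-J^\top\Sigma^{-1}(z-m_\theta)\qquad\text{and}\qquad \mathcal I:=J^\top\Sigma^{-1}J .$$
These are the formulas of Kersting et al. (2020), but for $q$ they are exact. With a ridge penalty $\lambda>0$, one Newton step from any point gives
$$\hat\theta=(\mathcal I+\lambda I)^{-1}J^\top\Sigma^{-1}(z-m_0).$$

For Corollary 6 and Theorem 7, fix $\delta\in(0,1/2]$ and adopt the setting of Theorem 2(b) with $s=\log(4/\delta)$. Put
$$W=\exp\bigl(D+3D^{2/3}\log^{1/3}(4/\delta)\bigr),$$
so that
$$\mathbb P_\theta\bigl(p(z\mid\theta)>Wq(z\mid\theta)\bigr)\le\delta\qquad\text{for all }\theta\in\Theta.\tag{3}$$

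**Corollary 6.** *Fix $\lambda>0$. For every true parameter $\theta\in\Theta$, with probability at least $1-2\delta$,*
$$(\theta-\hat\theta)^\top(\mathcal I+\lambda I)(\theta-\hat\theta)\le\lambda\|\theta\|^2+\log\det(I+\mathcal I/\lambda)+2\log(W/\delta).$$

*Proof.* Let $q_\lambda$ be the mixture of $q(\cdot\mid\theta')$ over $\theta'\sim\mathcal N(0,\lambda^{-1}I)$. It is a probability density by Theorem 1. Markov's inequality gives $q_\lambda(z)\le p(z\mid\theta)/\delta$ with probability at least $1-\delta$. Together with (3), we obtain $q(z\mid\theta)/q_\lambda(z)\ge\delta/W$ with probability at least $1-2\delta$. By Bayes' rule, this ratio equals $\mathcal N(\theta;\hat\theta,(\mathcal I+\lambda I)^{-1})/\mathcal N(\theta;0,\lambda^{-1}I)$. Take logarithms. ∎

This confidence set is an ellipsoid if $J$ has full column rank. The quantity $dLT$ enters its squared radius only additively.

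## 6. New Sampling Methods

### 6.1 Algorithm

The distribution $q(\cdot\mid z)$ is the posterior of a linear regression. We use it as a proposal.

**Algorithm 1.**

1. Compute $\hat x$, $m_0$ and $J$. Set $N=\lceil W/\delta\rceil$.
2. Draw $\theta\sim q(\cdot\mid z)$ and solve the ODE at $\theta$.
3. With probability $\min\{1,\,p(z\mid\theta)/(Wq(z\mid\theta))\}$, return $\theta$.
4. Otherwise go to line 2. After $N$ rejections, return the last draw.

**Theorem 7.** *Let $\pi$ be any prior with $\pi(\Theta)\ge1-\delta$.*

*(a) The output law $\mu_z$ of Algorithm 1 satisfies $\mathbb E_z\,\mathrm{TV}(\mu_z,p(\cdot\mid z))\le9\delta$. The expected number of forward solves is at most $6W$. Both claims allow a deterministic solver whose stacked error has norm at most $\sigma\delta$ on $\Theta$.*

*(b) With exact solves, the same total variation bound holds after $N$ steps of independent Metropolis–Hastings with $q(\cdot\mid z)$ as proposal and initial law.*

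*Proof.* See Supplement D.

For fixed $\delta$ we have $W=e^{(1+o(1))dLT}$ as $D\to\infty$. For fixed $D$ we have $W=\delta^{-o(1)}$ as $\delta\to0$. These guarantees average over data generated from the prior, whereas Theorem 2 and Corollary 6 hold for each parameter.

### 6.2 Computational Cost

Line 1 evaluates each $f_k$ at $M$ points. The matrices $S$, $K$ and $\Sigma^{-1}$ can be applied by linear-time recursions; see (4) and (5). For a Gaussian prior, the proposal is Gaussian and costs $O(Mdn^2+n^3)$ operations to set up. Euler's method reaches the required accuracy in polynomially many steps. For fixed $(d,L,H,T)$, Algorithm 1 then runs in time polynomial in $n$, $M$ and $1/\delta$, with no initial guess.

The exponential dependence on $dLT$ is unavoidable. Call a *query* either an exact forward solve, or an evaluation of all $f_k$ and their derivatives at one point.

**Theorem 8.** *Let $d\ge8$ and $L=\sigma=1$. Along a sequence $T\to\infty$, there are sample sizes $M$ with $(1+T)\eta\to0$ and finite families of ODEs with the following properties. Each ODE satisfies Assumptions 1 and 2 on the unit cube, with $H=H(d)$. Under the uniform prior, any randomized algorithm that achieves $\mathbb E_z\,\mathrm{TV}\le1/2$ on every member makes at least $Me^{dLT/60}$ expected queries on some member.*

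*Proof.* See Supplement E.

### 6.3 Choice of Hyperparameters

The window $w$ is determined by $\sigma$ and $h$, and the method does not use $H$. The only constant it needs from Assumption 2 is an upper bound $L$. Overestimating $L$ by some factor multiplies $D$ by that factor. In particular, the condition $D\ge1$ can always be arranged.

## 7. Related and Future Work

**Probabilistic numerical likelihoods.** The frozen Jacobian $J=KY$ and the form (1) are due to Kersting et al. (2020). Tronarp et al. (2022) retain the temporal correlation of the solver's uncertainty. Schmidt et al. (2021) and Wu and Lysy (2024) let the filter see the data before it evaluates the vector field. We use both ideas. In those parameter likelihoods the evaluation points still depend on $\theta$, so they are not quadratic. We know of no bound on their divergence from the true likelihood that is uniform in $n$ and $M$.

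**Gradient and integral matching.** Inserting a smoothed trajectory into $f$ is a classical device; see Calderhead et al. (2008) for a Bayesian version. Gugushvili and Klaassen (2012) and Dattner and Klaassen (2015) prove parametric rates, and Bhaumik and Ghosal (2015) prove a Bernstein–von Mises theorem for a two-step posterior. These results assume identifiability and fixed $n$, and do not bound the distance to the true posterior. Bortz et al. (2023) account for the first-order noise term, $(I-KA)\xi$ in our notation, through a parameter-dependent covariance. Theorem 2 shows that one parameter-free covariance suffices, up to $dLT$ nats.

**Guarantees for nonlinear inverse problems.** Nickl and Wang (2024), Bohr and Nickl (2021), and Castre and Nickl (2026) obtain polynomial-time sampling from stability and local curvature. Wang (2026) supplies warm starts from quadratic plug-in estimators. Koers et al. (2024) obtain a linear problem by placing the prior on a derivative of the solution. These works treat PDEs and related models, with guarantees for a fixed truth. Our sampling guarantee averages over the truth, but it needs no stability, identifiability or posterior contraction, and it allows any prior on $\theta$.

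**Probabilistic tools.** Normalization by causality is the prediction-error principle (Ljung, 1999). The continuous-time model for (2) is the equivalence of Wiener measure and its Volterra transforms (Hitsuda, 1968). Corollary 6 uses the method of mixtures, as in Abbasi-Yadkori et al. (2011). Theorem 7 combines Theorem 2 with truncated rejection sampling (see Block and Polyanskiy, 2023) and the coupling of Corcoran and Tweedie (2002). The convexity step in Lemma 12 follows Cover and Zhang (1994).

### Future Work

The experiments of Kersting et al. (2020) use few, precise observations and lie outside Assumption 3. Proposition 5 rules out a uniform bound in that regime and under partial observation, but suitable observability conditions might restore one. The exponents in Theorems 7 and 8 differ by a constant factor. Finally, $W$ is a worst-case figure, and we have not studied the samplers empirically.

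## 8. Concluding Remarks

For densely and fully observed ODEs that are linear in their parameters, the worst-case distance of the likelihood from log-concavity lies between $dLT-O(d)$ and $dLT+o(1)$. A quadratic likelihood that ignores all sensitivities attains the upper bound. This distance is governed by the expansion of the flow, and does not grow with the number of parameters or observations.

## References

- Abbasi-Yadkori, Y., Pál, D., Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Bhaumik, P., Ghosal, S. (2015). Bayesian two-step estimation in differential equation models. *Electron. J. Stat.* 9.
- Block, A., Polyanskiy, Y. (2023). The sample complexity of approximate rejection sampling with applications to smoothed online learning. *COLT*.
- Bohr, J., Nickl, R. (2021). On log-concave approximations of high-dimensional posterior measures and stability properties in non-linear inverse problems. arXiv:2105.07835.
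- Bortz, D., Messenger, D., Dukic, V. (2023). Direct estimation of parameters in ODE models using WENDy. *Bull. Math. Biol.* 85.
- Boucheron, S., Lugosi, G., Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Calderhead, B., Girolami, M., Lawrence, N. (2008). Accelerating Bayesian inference over nonlinear differential equations with Gaussian processes. *NeurIPS*.
- Castre, A., Nickl, R. (2026). On gradient stability in nonlinear PDE models and inference in interacting particle systems. arXiv:2601.10326.
- Corcoran, J., Tweedie, R. (2002). Perfect sampling from independent Metropolis–Hastings chains. *J. Stat. Plan. Inference* 104.
- Cover, T., Zhang, Z. (1994). On the maximum entropy of the sum of two dependent random variables. *IEEE Trans. Inf. Theory* 40.
- Dattner, I., Klaassen, C. (2015). Optimal rate of direct estimators in systems of ordinary differential equations linear in functions of the parameters. *Electron. J. Stat.* 9.
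- Gugushvili, S., Klaassen, C. (2012). $\sqrt n$-consistent parameter estimation for systems of ordinary differential equations. *Bernoulli* 18.
- Hitsuda, M. (1968). Representation of Gaussian processes equivalent to Wiener process. *Osaka J. Math.* 5.
- Kersting, H., Krämer, N., Schiegg, M., Daniel, C., Tiemann, M., Hennig, P. (2020). Differentiable likelihoods for fast inversion of 'likelihood-free' dynamical systems. *ICML*. arXiv:2002.09301.
- Koers, G., Szabó, B., van der Vaart, A. (2024). Linear methods for non-linear inverse problems. arXiv:2411.19797.
- Ljung, L. (1999). *System Identification: Theory for the User*, 2nd ed. Prentice Hall.
- Nickl, R., Wang, S. (2024). On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms. *J. Eur. Math. Soc.* arXiv:2009.05298.
- Schmidt, J., Krämer, N., Hennig, P. (2021). A probabilistic state space model for joint inference from differential equations and data. *NeurIPS*.
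- Tronarp, F., Bosch, N., Hennig, P. (2022). Fenrir: Physics-enhanced regression for initial value problems. *ICML*.
- Wang, S. (2026). Global polynomial-time estimation in statistical nonlinear inverse problems via generalized stability. arXiv:2601.09007.
- Wu, M., Lysy, M. (2024). Data-adaptive probabilistic likelihood approximation for ordinary differential equations. *AISTATS*. arXiv:2306.05566.

---

## A. Proof of Theorem 1

The block $(m_\theta)_i$ depends only on $z_0,\dots,z_{i-1}$. Hence $z\mapsto z-m_\theta(z)$ is a composition of shears, and so is a bijection that preserves Lebesgue measure. This gives $\int q(z\mid\theta)\,dz=1$.

As $M\times M$ matrices, $K+K^\top=h(\mathbb 1\mathbb 1^\top-I)$ and $(KK^\top)_{ij}=h^2\min(i,j)$. Therefore
$$(I+\gamma K)(I+\gamma K)^\top=(1-\kappa)I+\kappa\mathbb 1\mathbb 1^\top+\gamma^2KK^\top=\frac{1-\kappa}{\sigma^2}\,\Sigma.\tag{4}$$
Since $\det(I+\gamma K)=1$, it follows on $\mathbb R^{Md}$ that
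$$\Sigma^{-1}=(1-\kappa)\sigma^{-2}U^\top U,\qquad \det(\Sigma/\sigma^2)=(1-\kappa)^{-Md}.$$

By the definition of $\rho$, we have $m_\theta-\boldsymbol x_\theta=K(\sigma AS\xi+\rho)$. Thus
$$U(z-m_\theta)/\sigma=U\xi-RAS\xi-R\rho/\sigma=G\xi-v .$$
Substitution into the two Gaussian densities gives (2). ∎

## B. Proof of Theorem 2

We first collect properties of $R$. We then bound the remainder $v$ and the Gaussian part of (2), and combine the bounds in Section B.4. Throughout, $\gamma\ge L$ and $\kappa\le1/2$. The constant $C$ depends only on $(d,L,H)$ and may change between lines.

### B.1 Preliminary Lemma

**Lemma 9.** *Let $r_j\in\mathbb R^M$ be the $j$-th column of $R$, viewed as an $M\times M$ matrix. Then*
$$\|R\|\le\frac1\gamma,\qquad(1-\kappa)\|r_j\|^2\le\frac h{2\gamma},\qquad\|r_j-r_l\|^2\le2|j-l|h^2 .$$
*On $\mathbb R^{Md}$,*
$$(1-\kappa)\|R\|_F^2\le\frac{dT}{2\gamma},\qquad(1-\kappa)UU^\top+\gamma^2RR^\top\preceq I .$$

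*Proof.* Let $Z$ be the lower shift matrix. Then $K=hZ(I-Z)^{-1}$, so $R=hZ(I-(1-\kappa)Z)^{-1}$. That is,
$$R_{ij}=h(1-\kappa)^{i-1-j}\,\mathbb 1\{j<i\}.\tag{5}$$
Geometric series give $\|R\|\le h/\kappa$ and $\|r_j\|^2\le h^2/(\kappa(2-\kappa))$. These imply the first, second and fourth bounds, as well as $\|r_j\|^2\le h/\gamma$.

Let $k=j-l>0$. The entries $l<i\le j$ contribute at most $kh^2$ to $\|r_j-r_l\|^2$. The entries $i>j$ contribute $(1-(1-\kappa)^k)^2\|r_j\|^2\le k\kappa h/\gamma=kh^2$.

For the last bound, multiply (4) by $U$ and $U^\top$ and drop the positive semi-definite term containing $\mathbb 1\mathbb 1^\top$. ∎

### B.2 Bound on $\|v\|$

Write $\|X\|_{L^s}=(\mathbb E\|X\|^s)^{1/s}$. We use the standard Gaussian moment bound $\|B\xi\|_{L^s}\le C\sqrt s\,\|B\|_F$ for deterministic $B$ and $s\ge2$.

**Lemma 10.** *For all $s\ge2$, we have $\|v\|_{L^s}\le Cs\,\eta\sqrt{1+T}$.*

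*Proof.* Put $\varepsilon=\sigma\sqrt h$ and $\tau=wh$. Since $\sigma,h\le1$,
$$\varepsilon^{2/3}\le\tau\le h+\varepsilon^{2/3}\le2h^{1/3}.$$
In particular $w\le2h^{-2/3}$, and
$$\sqrt\tau+\tau^2/\varepsilon+\varepsilon/\tau+\varepsilon(1+\log2w)\le C\eta.\tag{6}$$

*The term $R\rho/\sigma$.* Write $\hat x_j-x_\theta(\bar t_j)=b_j+\sigma(S\xi)_j$ with deterministic $b_j$. Taylor's theorem and the error bound of the midpoint rule give
$$\|\rho_j\|\le C\bigl(\|b_j\|+\|b_j\|^2+\sigma^2\|(S\xi)_j\|^2+h^2\bigr).$$

For $j\ge2w-1$, the two windows are centered at $\bar t_j-\tau/2$ and $\bar t_j-3\tau/2$. The predictor is therefore exact on affine functions, and $\|b_j\|\le C\tau^2$. Each coordinate of $(S\xi)_j$ has variance $5/(2w)$. For $j<2w-1$, we have $\|b_j\|\le C\tau$, and the variance is $1/(j+1)$. Hence
$$\|\rho_j\|_{L^s}\le Cs\begin{cases}\tau^2+\sigma^2/w,&j\ge2w-1,\\ \tau+\sigma^2/(j+1),&j<2w-1.\end{cases}$$

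For the first group of indices, use $\|R\|\le1/L$ and Minkowski's inequality in $L^{s/2}$. For the second, use the triangle inequality and $\|r_j\|^2\le h/L$. This yields
$$\begin{aligned}\frac{\|R\rho\|_{L^s}}\sigma&\le\frac{Cs}\sigma\Bigl[\sqrt M\,(\tau^2+\sigma^2/w)+\sqrt h\,\bigl(w\tau+\sigma^2(1+\log2w)\bigr)\Bigr]\\&=Cs\Bigl[\sqrt T\,(\tau^2/\varepsilon+\varepsilon/\tau)+\tau^2/\varepsilon+\varepsilon(1+\log2w)\Bigr].\end{aligned}$$
By (6), this is at most $Cs\eta\sqrt{1+T}$.

*The term $RA(S-I)\xi$.* The $j$-th block column of $RA$ is $\Gamma_j=r_j\otimes A_j$. By Lemma 9 and Assumption 2, $\|\Gamma_j\|_F^2\le Ch$, and for $|j-l|<2w$,
$$\|\Gamma_j-\Gamma_l\|_F^2\le C(wh^2+\tau^2h)\le C\tau h .$$
The $l$-th block column of $RA(S-I)$ is $\sum_jS_{jl}\Gamma_j-\Gamma_l$.

Suppose $2w-1\le l\le M-2w$. The weights $S_{jl}$ are then supported on $l\le j<l+2w$. They sum to $1$, and their absolute values sum to $2$. So this column has squared norm at most $C\tau h$.

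There are at most $4w$ other columns. For them, $\sum_j|S_{jl}|\le3+\log_+(2w/(l+1))$. Since $\sum_l\log_+^2(2w/(l+1))\le4w$, they contribute at most $Cwh$ in total. Therefore
$$\|RA(S-I)\|_F^2\le C(M\tau h+wh)=C\tau(1+T).$$
The Gaussian moment bound and (6) finish the proof. ∎

### B.3 Bound on the Gaussian Part

Let $\Lambda_0$ be the right-hand side of (2) with $v=0$, and put $g=\gamma/L\ge1$.

**Lemma 11.** *With probability at least $1-e^{-s}$,*
$$\Lambda_0\le\frac{(1+g)D}2+\sqrt{\frac{2Ds}g}+\frac s{g^2}+\frac{Md\kappa^2}2 .$$

*Proof.* The variable $(1-\kappa)\|G\xi\|^2-\|\xi\|^2$ has the law of $\sum_j\lambda_j(Q)\zeta_j^2$. Here the $\zeta_j$ are independent standard normals, and $\lambda_j(Q)$ are the ordered eigenvalues of $Q=(1-\kappa)GG^\top-I$. We bound $Q$ in two ways.

First, $\|G^\top y\|\le\|U^\top y\|+L\|R^\top y\|$ for every $y$. By Cauchy–Schwarz and Lemma 9,
$$(1-\kappa)\|G^\top y\|^2\le(1+g^{-2})\bigl((1-\kappa)\|U^\top y\|^2+\gamma^2\|R^\top y\|^2\bigr)\le(1+g^{-2})\|y\|^2 .$$
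So $Q\preceq g^{-2}I$.

Second, expand $GG^\top$ and use $AA^\top\preceq\gamma^2I$ with Lemma 9. This gives
$$Q\preceq Q_1:=-(1-\kappa)(RAU^\top+UA^\top R^\top).$$
We have $U=I-\gamma R$. Also $\operatorname{tr}(RA)=0$, because $RA$ is strictly block lower triangular. Hence
$$\operatorname{tr}Q_1=2\gamma(1-\kappa)\operatorname{tr}(RAR^\top)\le2\gamma L(1-\kappa)\|R\|_F^2\le D.$$
Since $(1-\kappa)\|U\|^2\le1$, we also have $\|Q_1\|_F^2\le4L^2(1-\kappa)\|R\|_F^2\le2D/g$.

Put $a_j=\min\{\lambda_j(Q_1),g^{-2}\}$. By Weyl's monotonicity theorem, $\lambda_j(Q)\le a_j$. Moreover $\sum a_j\le D$ and $\sum a_j^2\le2D/g$. For $0\le t<g^2/2$ and either sign of $a_j$,
$$\log\mathbb E\,e^{ta_j(\zeta_j^2-1)}=-ta_j-\tfrac12\log(1-2ta_j)\le\frac{t^2a_j^2}{1-2t/g^2}.$$

If $\log\mathbb Ee^{tX}\le Vt^2/(2(1-bt))$ on $[0,1/b)$, then $\mathbb P(X>\sqrt{2Vs}+bs)\le e^{-s}$ (Boucheron et al., 2013, Section 2.4). Taking $V=4D/g$ and $b=2/g^2$, we obtain with probability at least $1-e^{-s}$ that
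$$\sum_j a_j\zeta_j^2\le D+2\sqrt{2Ds/g}+2s/g^2 .$$
Finally, use $-\log(1-\kappa)\le\kappa+\kappa^2$ and $Md\kappa=gD$. ∎

### B.4 Proof of Theorem 2

Put $u=R(A+\gamma I)\xi$, so that $G\xi=\xi-u$. The blocks $u_i$ and $v_i$ depend only on $\xi_0,\dots,\xi_{i-1}$.

*(a)* It follows that $\mathbb E\langle\xi,u+v\rangle=0$. Then (2) gives
$$\mathbb E\Lambda=\frac{Md}2\bigl(-\log(1-\kappa)-\kappa\bigr)+\frac{1-\kappa}2\,\mathbb E\|u+v\|^2 .$$
For $\gamma=L$, Lemma 9 yields
$$(1-\kappa)\,\mathbb E\|u\|^2\le(2L)^2\frac{dT}{2L}=2D.$$
By Lemma 10 and $h\le\eta\le1$,
$$\mathbb E\Lambda\le\tfrac12dL^2Th+\tfrac12\bigl(\sqrt{2D}+C\eta\sqrt{1+T}\bigr)^2\le D+C(1+T)\eta .$$

*(b)* Here $\gamma\le2Ls^{1/3}$. So $\kappa\le1/2$ for small $c$, and $Md\kappa^2=dT\gamma^2h\le Cc$.

Let $B=(D^2s)^{1/3}\ge1$, so that $g=\max\{1,2B/D\}$. The first three terms in Lemma 11 are at most $D+B$, $B$ and $B/4$. Thus, with probability at least $1-e^{-s}$,
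$$\Lambda_0\le D+\tfrac94B+Cc .$$

It remains to bound
$$\Lambda-\Lambda_0=(1-\kappa)\bigl(-\langle\xi,v\rangle+\langle u,v\rangle+\tfrac12\|v\|^2\bigr).$$
Let $\bar v$ be $e$ times the bound in Lemma 10. Each of the following events has probability at least $1-e^{-s}$.

1. $\|v\|\le\bar v$, by Markov's inequality for $\|v\|^s$.
2. $-\langle\xi,v\rangle\le s/t+t\|v\|^2/2$ for $t=\sqrt{2s}/\bar v$. Indeed, successive conditioning gives $\mathbb E\exp(-t\langle\xi,v\rangle-t^2\|v\|^2/2)=1$.
3. $\|u\|\le2\sqrt{d\gamma T}+2\sqrt{2s}$. This is Gaussian concentration, since $\|u\|$ is a $2$-Lipschitz function of $\xi$ and $\mathbb E\|u\|^2\le4d\gamma T$.

On their intersection,
$$\Lambda-\Lambda_0\le\bar v\bigl(3\sqrt{2s}+2\sqrt{d\gamma T}\bigr)+\bar v^2/2\le C(c+c^2).$$
Choose $c$ so small that the terms involving $c$ sum to at most $3/4$. Then $\Lambda\le D+3B$ with probability at least $1-4e^{-s}$. ∎

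## C. Proofs of Theorem 4 and Proposition 5

### C.1 Preliminary Lemma

Write $\operatorname{Ent}$ for differential entropy and $\operatorname{MI}$ for mutual information. Conditional entropies are averaged over the condition.

**Lemma 12.** *Let $(a,b)$ be uniform on $[1,2]\times[0,b_0]$, where $b_0\le1$, and put $y=b+\log a$. Let $z$ be a continuous function of $(a,b)$ plus nondegenerate Gaussian noise. Suppose that $\operatorname{MI}(a;z\mid y)\le I_0$, and that $y$ can be estimated from $z$ with mean squared error at most $\varsigma^2$. Then, for $d$ independent copies of this model and any log-concave family $\nu_z$ on $\mathbb R^{2d}$,*
$$\mathbb E_z\,\mathrm{KL}\bigl(p(\cdot\mid z)\,\|\,\nu_z\bigr)\ge d\bigl(\log(1/\varsigma)-C(b_0,I_0)\bigr).$$

*Proof.* Let $\theta,\theta'$ be independent posterior draws given $z$, and let $\bar\theta$ be their midpoint. By convexity,
$$\mathbb E[-\log\nu_z(\theta)\mid z]\ge\mathbb E[-\log\nu_z(\bar\theta)\mid z].$$
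By Gibbs' inequality, the right-hand side is at least the entropy of $\bar\theta$ given this $z$. The expected divergence is therefore at least $\operatorname{Ent}(\bar\theta\mid z)-\operatorname{Ent}(\theta\mid z)$. Both terms are additive over the copies, so we may take $d=1$.

The map $(a,b)\mapsto(a,y)$ has unit Jacobian, and Gaussians maximize entropy at given variance. Hence
$$\operatorname{Ent}(\theta\mid z)\le\operatorname{Ent}(a)+\operatorname{Ent}(y\mid z)\le\log\varsigma+2 .$$
Moreover,
$$e_0:=\operatorname{Ent}(a\mid z,y)=\operatorname{Ent}(a,y)-\operatorname{Ent}(y)-\operatorname{MI}(a;z\mid y)\ge\log b_0-1-I_0 .$$

Given $(z,y,y')$, the variables $a$ and $a'$ are independent, and each has conditional entropy $e_0$. The midpoint is
$$\bar\theta=\tfrac12\bigl(a+a',\;y+y'-\log(aa')\bigr).$$
As a function of $(a,a')$, it is injective on $\{a<a'\}$ and on $\{a>a'\}$. Its Jacobian has modulus $|a-a'|/(4aa')\ge|a-a'|/16$. Conditioning also on the sign of $a-a'$ costs at most $\log2$. The change of variables formula then gives
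$$\operatorname{Ent}(\bar\theta\mid z)\ge2e_0+\mathbb E\log|a-a'|-\log32 .$$

Gibbs' inequality with the density $|x|^{-1/2}/4$ on $[-1,1]$ gives
$$e_0\le\operatorname{Ent}(a-a')\le\log4+\tfrac12\mathbb E\log|a-a'| .$$
So $\operatorname{Ent}(\bar\theta\mid z)\ge4e_0-\log512$, which proves the claim. ∎

### C.2 Proof of Theorem 4

Fix smooth functions $\beta,\chi:\mathbb R\to[0,1]$. Let $\beta$ be supported in $[0,2]$ with integral $1$. Let $\chi=0$ on $(-\infty,2]$ and $\chi=1$ on $[3,\infty)$. Put $\alpha=\sigma\sqrt{Lh}$, and take $d$ independent copies of
$$\dot x=L\bigl(b\,\beta(Lt)+\chi(Lt)\bigr)x,\qquad x(0)=\alpha a,\qquad(a,b)\in[1,2]\times[0,1].$$
Assumption 1 holds and $\|A_\theta\|\le L$. For small $h$ we have $|x|\le2\alpha e^{1+LT}\le1$, so Assumption 2 holds with $H=H(d,L)$.

For $Lt\ge2$, the solution is $x(t)=\alpha e^y\exp(\int_0^{Lt}\chi)$, which depends on $(a,b)$ only through $y$. There are at most $3/(Lh)$ earlier observations, and at those times $|x|\le2e\alpha$. Comparing their law with pure noise gives
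$$\operatorname{MI}(a;z\mid y)\le\frac3{Lh}\cdot\frac{(2e\alpha)^2}{2\sigma^2}=6e^2 .$$

At least $1/(2Lh)$ observations have $t_i\ge T-1/L$. Each has mean $c_ie^y$ with known $c_i\ge\alpha e^{LT-4}$. Least squares therefore estimates $e^y$ with variance at most $2e^{8-2LT}$. Since $e^y\ge1$, projecting onto $[1,\infty)$ and taking the logarithm estimates $y$ at least as well.

Lemma 12 with $\varsigma^2=2e^{8-2LT}$ proves the first claim. For the second, note that the posterior of $\tilde q$ under the uniform prior is log-concave, and apply the chain rule for relative entropy. ∎

### C.3 Proof of Proposition 5

*(a)* Take $T=5$, $b_0=1$ and
$$\dot x_1=b\beta(t)x_1,\qquad\dot x_2=\chi(t)x_1,\qquad x(0)=(a,0).$$
Observe only $x_2(t)=e^y\int_0^t\chi$. Lemma 12 applies with $I_0=0$ and $\varsigma^2=O(\sigma^2/M)$.

*(b)* Fix $h$ and $M\ge2$. Take $x(0)=0$ and $\dot x=a\beta_1(t)+b\beta_2(t)x$, where $\beta_1,\beta_2$ are smooth bumps of unit mass in $(0,h/2)$ and $(h/2,h)$. Choose $b_0$ small enough that $Lh\le1/2$. Then $x(t_i)=e^y$ for $i\ge1$, and Lemma 12 applies with $I_0=0$ and $\varsigma=\sigma$. ∎

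## D. Proof of Theorem 7

*(a)* Let $\tilde p(z\mid\theta)$ be the Gaussian likelihood computed by the solver. Put
$$\ell(z\mid\theta)=\min\{\tilde p(z\mid\theta),Wq(z\mid\theta)\},\qquad \ell(z)=\int\ell(z\mid\theta)\,\pi(d\theta).$$
Pointwise, $|p-\ell|\le(p-Wq)_++|p-\tilde p|$. For $\theta\in\Theta$, each summand integrates over $z$ to at most $\delta$, by (3) and Pinsker's inequality respectively. For other $\theta$ we have $\int|p-\ell|\,dz\le2$. Hence
$$\int|p(z)-\ell(z)|\,dz\le\iint|p(z\mid\theta)-\ell(z\mid\theta)|\,\pi(d\theta)\,dz\le4\delta.\tag{7}$$

An accepted draw has law $\ell(z\mid\theta)\pi(d\theta)/\ell(z)$. By the triangle inequality, $2p(z)$ times its total variation distance from the posterior is at most
$$\int|p(z\mid\theta)-\ell(z\mid\theta)|\,\pi(d\theta)+|p(z)-\ell(z)| .$$
By (7), the expected distance is at most $4\delta$.

Each draw is accepted with probability $\alpha(z)=\ell(z)/(Wq(z))$. Theorem 1 gives $\int q(z)\,dz=1$, so $\int\ell(z)/\alpha(z)\,dz=W$. Using (7) and $(1-\alpha)^N\le1/(N\alpha)$, we obtain
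$$\mathbb E_z(1-\alpha)^N\le4\delta+W/N\le5\delta,\qquad\mathbb E_z\min\{N,1/\alpha\}\le4\delta N+W\le6W.\tag{8}$$
The first quantity is the probability that all draws are rejected. The second bounds the expected number of solves.

*(b)* Fix $z$ and put $\omega(\theta)=p(z\mid\theta)/q(z\mid\theta)$. Run two chains with the same proposals and the same uniform variables. Start one from $q(\cdot\mid z)$ and the other from the posterior.

Consider the chain with the larger $\omega$. When it accepts, so does the other, and they merge. While it rejects, any proposal accepted by the other chain has smaller $\omega$, so the order is preserved. If both chains start in $\{\omega\le W\}$, they therefore merge at each step with probability at least $\alpha(z)$.

The posterior is proportional to $\omega\,q(\cdot\mid z)$, so $q(\omega>W\mid z)\le p(\omega>W\mid z)$. The distance after $N$ steps is thus at most
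$$2p(\omega>W\mid z)+(1-\alpha(z))^N.$$
By (3), $\pi(\Theta)\ge1-\delta$ and (8), its expectation is at most $4\delta+5\delta$. ∎

## E. Proof of Theorem 8

*Construction.* Let $n=\lfloor d/2\rfloor\ge4$, and let the integer $k$ tend to infinity. Divide $\Theta=[0,1]^n$ into $k^n$ equal cubic cells. The *core* of a cell is the concentric cube with $95\%$ of its volume.

Let $\psi$ be a permutation of the cells. For each cell $E$, take a smooth bump with values in $[0,1]$ that is supported in the interior of $E$ and equals $1$ on its core. Multiply it by the center of $\psi(E)$, and let $\varphi$ be the sum over all cells. Using rescaled copies of one bump gives $\|D\varphi\|\le C_dk$ and $\|D^2\varphi\|\le C_dk^2$.

With $\beta,\chi$ as in Section C.2, consider the system for $u,y\in\mathbb R^n$ given by
$$\dot u=0,\quad u(0)=\theta/k^2,\qquad\dot y=k^{-6}\beta(t)\varphi(k^2u)+\chi(t)y,\quad y(0)=0 .$$
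If $d$ is odd, add a constant coordinate. Take $M=k^3$, and choose $T$ with $\int_0^T\chi=6\log k$. Then $T\le6\log k+3$, $(1+T)\eta\to0$ and $y(T)=\varphi(\theta)$.

The state Jacobian has norm at most $\max\{1,C_dk^{-3}\}=1$ for large $k$, and it is $C_d$-Lipschitz in the state. All coordinates stay in $[0,1]$. Hence Assumptions 1 and 2 hold with $L=1$ and $H=H(d)$.

*The posterior identifies a cell.* Let $\theta$ and $\psi$ be uniform and independent, and let $E^*$ be the cell containing $\theta$. The last unit of time contains at least $M/(2T)$ observations. They determine $\varphi(\theta)$ with mean squared error $O(T/k^3)=o(k^{-2})$. Cell centers are at least $1/k$ apart. So there is a decoder $\hat E(z,\psi)$ with $\mathbb P(\hat E=E^*)\ge0.95-o(1)$. This probability equals the expected posterior mass of $\hat E$.

*An algorithm cannot find it.* Suppose that an algorithm makes at most $k^n/100$ expected queries for every $\psi$. The answer to each query is determined by the value of $\psi$ on one cell.

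Define idealized data $z^\circ$ by setting $u=0$ in the observed signal and replacing $\varphi(\theta)$ by the center of $\psi(E^*)$. The parameter lies in a core with probability $0.95$, and $M\|u\|^2\le n/k$. So the laws of $(\theta,\psi,z)$ and $(\theta,\psi,z^\circ)$ differ by at most $0.05+o(1)$ in total variation.

The data $z^\circ$ depend only on $\psi(E^*)$ and independent noise. Given these, and given the values of $\psi$ on queried cells other than $E^*$, the cell $E^*$ is uniform among the remaining cells. On input $z^\circ$, the probability of returning a point of $E^*$ within $k^n/10$ queries is therefore at most $0.1+k^{-n}$.

On input $z$, this probability is at most $0.15+o(1)$. By Markov's inequality, the algorithm uses more than $k^n/10$ queries with probability at most $0.1$. Its output thus lies in $E^*$ with probability at most $0.25+o(1)$, and in $\hat E$ with probability at most $0.3+o(1)$.

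Averaged over $\psi$, the expected total variation error is at least $0.65-o(1)$. It therefore exceeds $1/2$ for some $\psi$. Finally, $n-3\ge d/9$ and $e^{dT/60}\le e^{d/20}k^{d/10}$, so $k^n/100\ge Me^{dLT/60}$ for large $k$. ∎
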